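# Mesh-Independent Power Penalty Error Bounds for a Class of Nonmonotone Discrete HJB Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Yang and Wang bounded the error of the power penalty method for a discrete Hamilton-Jacobi-Bellman (HJB) complementarity problem by $C\lambda^{-k}$. They require strictly diagonally dominant M-matrices, and $C$ depends on the discretization. For P-matrices we prove the bound $\Gamma(\|\mu\|_\infty/\lambda)^k$, where $\mu$ is the multiplier, and identify the best constant $\Gamma$. Our main result bounds $\Gamma$ independently of the mesh size, the domain and the number of time steps for uniformly elliptic difference schemes of any order and sign pattern. The control may rescale a slowly varying symmetric stencil within any fixed positive range, but may otherwise perturb it only slightly. Time is discretized by the implicit Euler method with $\Delta t/h^2$ sufficiently large. Examples show that neither restriction can be dropped. For periodic problems with time-independent data, started from the obstacle, we also bound $\mu$ and obtain mesh-independent rates for Hölder obstacles.

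**Key words:** *HJB equation; complementarity problem; penalty method; nonmonotone scheme; convergence rate*

**Mathematics Subject Classification:** *65K15, 65M12, 65N12, 90C33*

## 1 Introduction

Control problems with an option to stop lead to HJB equations with an obstacle. A typical case is an American option under uncertain volatility. In terms of the log-price $z$ and the time to maturity $t$, the negative $u$ of the option value satisfies

$$\max\Big\{\min_{\sigma_1\le\sigma\le\sigma_2}\Big(u_t-\tfrac12\sigma^2u_{zz}-(r_0-\tfrac12\sigma^2)u_z+r_0u\Big),\ u-\psi\Big\}=0,\tag{1.1}$$

where $0<\sigma_1\le\sigma_2$, $r_0\ge0$ is the interest rate and $-\psi$ is the payoff. Discretizing such an equation gives the following problem.

**Problem 1.1.** Find $x\in\mathbb R^N$ such that

$$\max\{F(x),\,x-g\}=0,\qquad F(x):=\min_{q\in\mathcal Q}\big(A(q)x-b(q)\big).$$

Here $g\in\mathbb R^N$, and $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_N$ is a product of nonempty compact metric spaces. The $i$th rows of $A(q)$ and $b(q)$ are continuous functions of $q_i$.

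We write $\mathbb I$ for the index set, $\mathbf 1_J$ for the indicator of a set $J$, and $z_\pm=\max\{\pm z,0\}$. Inequalities, extrema, products and powers of vectors are componentwise. The vector $\mu=-F(x)\ge0$ is called the multiplier.

Power penalty methods for linear and nonlinear complementarity problems are analyzed in [6, 13], and for discrete HJB equations in [17]. Witte and Reisinger [15] treated Problem 1.1 with a linear penalty. For a penalty with power $1/k$ and parameter $\lambda$, Zhang, Yang and Wang [18, Theorem 3.5] proved

$$\|x_\lambda-x\|_\infty\le C\lambda^{-k}\quad\text{for large }\lambda,\tag{1.2}$$

provided every $A(q)$ is a strictly diagonally dominant M-matrix. Their constant involves $\|A(q)\|$, which grows under mesh refinement. They also observed the rate numerically without the M-matrix property.

Bounds that are uniform in the mesh are known for monotone schemes. For $k=1$, Jakobsen [7, Lemma 4.1] obtained the order $\lambda^{-1}$ under a one-sided bound on the second derivatives of the obstacle, and $\lambda^{-\beta/2}$ for $\beta$-Hölder obstacles. The effect of kinks is studied further in [5]. These maximum norm estimates rest on a comparison principle, which is not available for high-order differences or for central differences of mixed derivatives.

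Substitutes for the maximum principle exist for some linear nonmonotone discretizations [2, 9, 11]. Problem 1.1 raises further difficulties. The contact set is arbitrary, the optimal control can jump from node to node, and a stability constant larger than one would be compounded over the time steps.

We work under one of two assumptions. The first is algebraic.

**(P)** Every $A(q)$ is a P-matrix, that is, its principal minors are positive. Equivalently [4, Theorem 3.3.4], for each $v\ne0$ there is an $i$ with $v_i(A(q)v)_i>0$.

The second describes difference schemes. Fix integers $d,r\ge1$ and $\kappa\in(0,1]$, and let $|\cdot|$ be the $\ell^1$ norm in dimension $d$. A *stencil* is a real function on $\mathbb Z^d$ that is supported in $\{|y|\le r\}$ and has sum zero. Let $\mathcal E$ be the compact set of even stencils $\ell$ with

$$\|\ell\|_1\le1/\kappa,\qquad \hat\ell(\xi):=\sum_y\ell(y)\cos(y\cdot\xi)\ge\kappa|\xi|^2\quad\text{on }[-\pi,\pi]^d.$$

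No sign condition is placed on the entries of $\ell$. The grid $\Omega$ is either a finite subset of $\mathbb Z^d$ or a discrete torus. Vectors on $\Omega$ are extended to $\mathbb Z^d$ by zero or periodically, respectively. Initial and exterior values are absorbed in $b$.

**(E)** We have $\mathbb I=\{1,\dots,M\}\times\Omega$ and, with $x^0=0$,

$$(A(q)x)^n_j=\frac{x^n_j-x^{n-1}_j}{\Delta t_n}+\frac{s}{h^2}\sum_y a(y)\,x^n_{j+y}+p\,x^n_j .\tag{1.3}$$

The numbers $s,p$ and the stencil $a$ may depend on $n$, $j$ and the control. For a parameter $\theta\in(0,1]$:

- **(E1)** $\kappa\le s\le1/\kappa$ and $p\ge0$.
- **(E2)** There are $\ell^n_j\in\mathcal E$, $j\in\mathbb Z^d$, independent of the control, with $\|a-\ell^n_j\|_1\le\theta$ at each node $(n,j)$ and $\|\ell^n_i-\ell^n_j\|_1\le\theta|i-j|$.
- **(E3)** $h^2/\theta\le\Delta t_n\le\infty$, and $p>0$ if $\Delta t_n=\infty$.

Stationary problems correspond to $M=1$ and $\Delta t_1=\infty$.

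**Remark 1.2.** The standard central difference of any even order for $-\partial_z^2$ has symbol at least $4\sin^2(\xi/2)$. A bounded drift contributes $O(h)$ to $a$. Thus, for any $\theta$ and any volatility interval, these discretizations of (1.1) satisfy (E) when $h$ is small and, for instance, $\Delta t=h$.

For a positive definite matrix $(B_{lm})$, the second-order central scheme for $-\sum B_{lm}\partial_l\partial_m$ has symbol

$$\sum_{l,m}B_{lm}\sin\xi_l\sin\xi_m+4\sum_lB_{ll}\sin^4(\xi_l/2)\ \ge\ 4\lambda_{\min}(B)\sum_l\sin^2(\xi_l/2).$$

So arbitrary nondegenerate correlations are covered, provided they are not controlled.

Our results are as follows.

1. Under (P), $\|x_\lambda-x\|_\infty\le\Gamma(\|\mu\|_\infty/\lambda)^k$ for all $\lambda,k>0$, with an optimal constant $\Gamma$. In the setting of [18], $\Gamma=1$ (Theorem 4.1). This part is elementary and is close in spirit to the error bounds in [3, 16].
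2. Under (E) with $\theta$ small in terms of $d,r,\kappa$, assumption (P) holds and $\Gamma\le C(d,r,\kappa)$ (Theorem 4.3). This is the main result.
3. Suppose also that the problem is periodic, has bounded time-independent data and starts from the obstacle. Then an obstacle of smoothness $\beta\in(0,2]$ gives the mesh-independent rate $\lambda^{-k\beta/(\beta+k(2-\beta))}$ (Theorem 4.4). This rate is sharp for $1\le\beta\le2$.

The key tool is a norm, uniformly equivalent to the maximum norm, in which each time step is nonexpansive.

## 2 Power Penalty Approach

We use the penalized problem of [18].

**Problem 2.1.** Given $\lambda,k>0$, find $x_\lambda\in\mathbb R^N$ such that

$$F(x_\lambda)+\lambda\,(x_\lambda-g)_+^{1/k}=0.$$

We first linearize differences of $F$.

**Lemma 2.2.** *Let $v=x-x'$. Each $F_i(x)-F_i(x')$ is a convex combination of two of the numbers $(A(q)v)_i$, $q\in\mathcal Q$. Moreover, for some $q\in\mathcal Q$,*

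$$v_i(A(q)v)_i\le v_i\big(F_i(x)-F_i(x')\big)\quad\text{for all }i\in\mathbb I.$$

*Proof.* If $Q$ and $Q'$ are minimizing controls at $x$ and $x'$, then $A(Q)v\le F(x)-F(x')\le A(Q')v$. Take $q_i=Q_i$ if $v_i\ge0$, and $q_i=Q_i'$ otherwise. □

Any prescribed control $Q$ can be made optimal. Indeed, for $\bar b\in\mathbb R^N$, the choice $b_i(q_i)=\bar b_i-\sum_j|A_{ij}(q_i)-A_{ij}(Q_i)|$ gives

$$F(x)=A(Q)x-\bar b\qquad\text{for }\|x\|_\infty\le1.\tag{2.1}$$

The next proposition is a version of the classical P-matrix theory [4].

**Proposition 2.3.** *Under (P), Problems 1.1 and 2.1 have unique solutions. If (P) fails, Problem 1.1 has more than one solution for some $b$ and $g$.*

*Proof.* By compactness, there is $c>0$ with $\max_iv_i(A(q)v)_i\ge c\|v\|_\infty^2$ for all $q$ and $v$. At a maximizing index, also $|v_i|\ge c'\|v\|_\infty$.

Let $\Psi$ be the left-hand side of either problem, and let $v=x-x'$. Then

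$$v_i\big(\Psi_i(x)-\Psi_i(x')\big)\ge\min\{v_i(F_i(x)-F_i(x')),\,v_i^2\}.$$

Lemma 2.2 gives $\|\Psi(x)-\Psi(x')\|_\infty\ge c''\|x-x'\|_\infty$. So the continuous map $\Psi$ is injective and has closed range. Its range is open by invariance of domain, and hence $\Psi$ is bijective.

If (P) fails, take $A=A(Q)$ and $z$ with $\|z\|_\infty=1$ and $z_i(Az)_i\le0$ for all $i$. Use (2.1) with $\bar b=(Az)_+-Az_+$, and let $g=0$. Then $F(-z_\pm)=-(Az)_\pm$, so $-z_+$ and $-z_-$ are distinct solutions. □

For $J\subset\mathbb I$, let $A_J(q)$ be $A(q)$ with the rows in $J$ replaced by those of the identity. Under (P) its determinant is positive, so we may define

$$\Gamma:=\max\big\{\|A_J(q)^{-1}y\|_\infty:\ q\in\mathcal Q,\ J\subset\mathbb I,\ 0\le y\le\mathbf 1_J\big\}\in[1,\infty).\tag{2.2}$$

**Lemma 2.4.** *Assume (P), and let $\tau\ge0$. If $v_i(A(q)v)_i\le0$ whenever $v_i\notin[0,\tau]$, then $\|v\|_\infty\le\Gamma\tau$.*

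*Proof.* Let $y$ be the projection of $v$ onto $[0,\tau]^N$. Since $(v_i-y_i)(A(q)v)_i\le0$, there are $t_i\in[0,1]$ with

$$(1-t_i)(A(q)v)_i+t_iv_i=t_iy_i .$$

By multilinearity in the rows, the determinant of this linear system is $\sum_J\pi_J>0$, where

$$\pi_J=\det A_J(q)\prod_{i\in J}t_i\prod_{i\notin J}(1-t_i)\ge0.$$

The same expansion in Cramer's rule gives $v=\sum_J\pi_JA_J(q)^{-1}(y\mathbf 1_J)/\sum_J\pi_J$. Each vector in this convex combination has norm at most $\Gamma\tau$. □

## 3 Stability of Nonmonotone Schemes

In this section functions are defined on $\mathbb Z^d$, and $*$ denotes convolution. We consider $(\mathcal Lu)_j=\sum_ya_j(y)u_{j+y}$, where the $a_j$ are stencils and

$$\ell_j\in\mathcal E,\qquad\|a_j-\ell_j\|_1\le\theta,\qquad\|\ell_i-\ell_j\|_1\le\theta|i-j|.$$

The length $R$ is a large multiple of $4$. Positive constants $c,C$ depend only on $d,r,\kappa$, while $C_R$ may also depend on $R$.

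### 3.1 Preliminary estimates

Since stencils have sum zero,

$$\mathcal L(v^2)=2v\,\mathcal Lv-Dv,\qquad (Dv)_j:=-\sum_ya_j(y)(v_{j+y}-v_j)^2.\tag{3.1}$$

For a monotone scheme, $Dv\ge0$. In general this holds after averaging, by a weighted form of the discrete Gårding inequality (cf. [12]).

**Lemma 3.1.** *There is $\omega_0=\omega_0(d,r,\kappa)>0$ with the following property. Let $\omega$ be the probability distribution proportional to $e^{-\omega_0|j|}$. If $\theta$ is small enough, then $|Dv|\le C\,\omega*Dv$ for all bounded $v$.*

*Proof.* Let $\nabla$ be the forward difference gradient. Its symbol is $\zeta(\xi)=(e^{\mathrm i\xi_l}-1)_l$. For each $|y|\le r$, fix a shortest lattice path from $0$ to $y$. For a vector field $X$, let $(I_yX)_j$ be the signed sum of $X$ along the translate of this path that starts at $j$. Then $(I_y\nabla v)_j=v_{j+y}-v_j$. For $\ell\in\mathcal E$ put

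$$B_\ell(X)=-\sum_y\ell(y)(I_yX)^2+\Lambda\sum_{l<m}(\nabla_lX_m-\nabla_mX_l)^2.$$

The Fourier symbol of $\sum_jB_\ell(X)_j$ is a Hermitian form in $z\in\mathbb C^d$. Its second part is nonnegative and vanishes only in two cases.

- If $\xi=0$, the first part is $-\sum\ell(y)|y\cdot z|^2$. This is positive for $z\neq0$, because $\hat\ell(\xi)\ge\kappa|\xi|^2$.
- If $\xi\ne0$ and $z=t\zeta(\xi)$, the first part is $2|t|^2\hat\ell(\xi)$, which is again positive for $z\ne0$.

By compactness in $(\ell,\xi,z)$ with $|z|=1$, we can fix $\Lambda$ so that $\sum_jB_\ell(X)_j\ge c\sum_j|X_j|^2$ for all finitely supported $X$.

Let $\Pi$ be a cube of side $n$. Let $\partial\Pi$ be the set of $O(n^{d-1})$ points within distance $2r+2$ of both $\Pi$ and its complement. Apply the last inequality to $X=\mathbf 1_\Pi\nabla v$, with $\ell$ the reference stencil at a corner of $\Pi$. The second part of $B_\ell$ vanishes on gradients, and $\|a_j-\ell\|_1\le Cn\theta$ on $\Pi$.

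Fix $i$ and put $\varphi_j=\omega(i-j)$. If $n(\theta+\omega_0)\le1$, then $\varphi$ varies by a factor $1+O(n\omega_0)$ on $\Pi\cup\partial\Pi$, and we obtain

$$\sum_\Pi\varphi\,Dv\ge\big(c-Cn(\theta+\omega_0)\big)\sum_\Pi\varphi|\nabla v|^2-C\sum_{\partial\Pi}\varphi|\nabla v|^2 .$$

Sum over all translates of $\Pi$ and divide by $n^d$. This gives

$$\omega*Dv\ge\big(c-Cn(\theta+\omega_0)-C/n\big)\,\omega*|\nabla v|^2.$$

Choose $n$ large, and then $\omega_0$ and $\theta$ small. Since $|Dv|\le C\,\omega*|\nabla v|^2$, the lemma follows. □

For $\ell\in\mathcal E$, let $\hat\ell_0(\xi)=-\frac12\sum\ell(y)(y\cdot\xi)^2$ be the quadratic part of $\hat\ell$. Let $\Phi_t$ be the Gaussian density on $\mathbb R^d$ with Fourier transform $e^{-t\hat\ell_0}$. As $\kappa|\xi|^2\le\hat\ell_0(\xi)\le C|\xi|^2$, there is $c_0>0$ such that, for all $\ell\in\mathcal E$,

$$\Phi_{R^2}(j)\ge\Phi(j):=c_0R^{-d}\exp\big(-|j|^2/(c_0R^2)\big).$$

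We also use the weights $w_\beta(j)=R^{-d}e^{-\beta|j|/R}$. For fixed $\beta>0$ and $\beta'\ge\beta+1$, the triangle inequality shows that $w_\beta*w_{\beta'}$ is comparable to $w_\beta$, uniformly in $R$. The next lemma is a weak Harnack inequality.

**Lemma 3.2.** *There are $\alpha\ge2$ and $\varepsilon_0>0$, depending only on $d,r,\kappa$, such that the following holds with $\rho:=w_{\alpha+2}$. If $u,\phi\ge0$ are bounded and*

$$\rho*u+\phi\ge\tfrac12\,\Phi*\rho*u-\varepsilon_0\,w_{\alpha+1}*u,\tag{3.2}$$

*then $w_\alpha*u\le C(\Phi*u+w_\alpha*\phi)$.*

*Proof.* Let $|j|\ge R$, and choose $y_0$ with $|y_0|=R/2$ on a shortest lattice path from $0$ to $j$. There are at least $cR^d$ points $y$ with $|y-y_0|\le R/4$. Each satisfies $\Phi(y)\ge cR^{-d}$ and $|j-y|\le|j|-R/4$. Hence $(\Phi*w_\alpha)(j)\ge ce^{\alpha/4}w_\alpha(j)$, and we can fix $\alpha$ so that

$$\tfrac12\Phi*w_\alpha\ge2w_\alpha-2R^{-d}\mathbf 1_{\{|j|\le R\}}.$$

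Convolving (3.2) with $w_\alpha$ now gives

$$c\,w_\alpha*u\le w_\alpha*\rho*u\le C\rho*u+C\varepsilon_0\,w_\alpha*u+w_\alpha*\phi .$$

For small $\varepsilon_0$, the term containing it is absorbed on the left. Finally, splitting at $|j|=LR$ shows that $\rho\le C(L)\Phi+e^{-2L}w_\alpha$. For a large fixed $L$, the contribution of the second term is absorbed too. □

Put $\|f\|_\rho=\sum_j|f_j|e^{(\alpha+2)|j|/R}$. This norm is submultiplicative under convolution, and $|f|*\rho\le\|f\|_\rho\,\rho$. Let $H_t$ be the convolution exponential of $-t\ell$, and set

$$H=H_{R^2},\qquad K=\int_0^{R^2}H_t\,dt.$$

Then $\sum_jK_j=R^2$, and every bounded $u$ satisfies

$$u=H*u+K*\ell*u.\tag{3.3}$$

The following estimates come from the standard contour shift for such kernels [10, 14].

**Lemma 3.3.** *For large $R$, all $\ell\in\mathcal E$ and $R^{-2}\le\eta\le1$:*

- **(a)** $H\ge\Phi-CR^{-2}\rho$ *and* $|H|\le C\rho$.
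- **(b)** $\|K\|_\rho\le CR^2$, $\ \|K_-\|_\rho+\|K-K*\omega\|_\rho\le CR$, *and* $K*\rho\ge cR^2\rho$.
- **(c)** $|K|\le K_\eta+C\eta^{-d/2}R^2\rho$, *where* $K_\eta\ge0$ *and* $\|K_\eta\|_\rho\le C\eta R^2$.
- **(d)** *The Fourier transform of $K$ is at least $c$. The kernels of $\ell,\ell'\in\mathcal E$ satisfy* $\|K-K'\|_\rho\le C_R\|\ell-\ell'\|_1$.

*Proof.* Let $t\ge1$. In the Fourier integrals for $H_t(j)$ and $\Phi_t(j)$, replace $\xi$ by $z=\xi+\mathrm i(\alpha+3)t^{-1/2}\operatorname{sign}j$. The real parts of $\hat\ell(z)$ and $\hat\ell_0(z)$ are at least $\kappa|\xi|^2-C/t$ on the respective domains of integration. On $[-\pi,\pi]^d$ we also have $|\hat\ell(z)-\hat\ell_0(z)|\le C|z|^4$ and $|e^{\mathrm iz_l}-1|\le C|z|$. The rest of the Gaussian integral is exponentially small in $t$. Therefore

$$|H_t(j)|+t^{1/2}|\nabla H_t(j)|+t\,|H_t(j)-\Phi_t(j)|\le Ct^{-d/2}e^{-(\alpha+3)|j|/\sqrt t}.\tag{3.4}$$

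This proves (a).

For $t\le1$, the exponential series gives $\|H_t\|_\rho\le C$. For $1\le t\le R^2$, summing (3.4) gives

$$\|H_t\|_\rho\le C,\qquad\|(H_t)_-\|_\rho\le C/t,\qquad\|H_t-H_t*\omega\|_\rho\le C\|\nabla H_t\|_\rho\le Ct^{-1/2}.$$

The last estimate uses $\sum_y\omega(y)|y|e^{(\alpha+2)|y|/R}\le C$, which holds for large $R$. Integration in $t$ gives the norm bounds in (b). By the Cauchy-Schwarz inequality,

$$\sum_yK_+(y)e^{-(\alpha+2)|y|/R}\ge R^4/\|K\|_\rho\ge cR^2 .$$

Hence $K*\rho\ge(cR^2-CR)\rho$, which completes (b).

For (c), take $K_\eta=\int_0^{\eta R^2}|H_t|\,dt$ and use (3.4) for the remaining times. For (d), note that $\hat K\ge\int_0^1e^{-t/\kappa}dt$. The Lipschitz bound follows from the exponential series. □

We shall use (3.3) with $\ell=\ell_m$ frozen at a point $m$. Since $\|a_j-\ell_m\|_1\le\theta(1+|j-m|)$, this produces errors $E$ satisfying

$$|E_j|\le t\,(1+|j-m|)\max_{|y|\le r}|u_{j+y}|\tag{3.5}$$

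with $t$ small. From $\rho*|K|\le CR^2\rho$ and $\rho(0)=R^{-d}$, we get

$$(|K|*|E|)(m)+(\rho*|K|*|E|)(m)\le C_R\,t\,(w_{\alpha+1}*|u|)(m).\tag{3.6}$$

### 3.2 A maximum principle in an equivalent norm

For $\delta\in(0,1/3]$, define

$$\|v\|_*^2:=\sup\left\{\frac{\sum_jt_j\,\rho(m-j)\,v_j^2}{\sum_jt_j\,\rho(m-j)}:\ m\in\mathbb Z^d,\ \ \delta\le t_j\le1\text{ for all }j\right\}.$$

This is a supremum of weighted Euclidean norms, and

$$\|v\|_*\le\|v\|_\infty\le C_R\|v\|_*.\tag{3.7}$$

For fixed $m$, the supremum is an expectile of $v^2$ in its dual form [1]. The free factors $t_j$ allow us to handle a volatility that jumps from node to node.

**Proposition 3.4.** *One can choose $\delta,R,\theta$ and $C_*$, depending only on $d,r,\kappa$, so that the following holds. Let $v$ be periodic or finitely supported, let $\bar v$ be bounded, and let $\tau\ge0$. Suppose that $0<\epsilon_j\le\theta/\kappa$ and $\epsilon_i\le\kappa^{-2}\epsilon_j$ for all $i,j$. If*

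$$v_j\big((\mathcal Lv)_j+\epsilon_j(v_j-\bar v_j)\big)\le0\quad\text{whenever }|v_j|>\tau,$$

*then $\|v\|_*\le\max\{\|\bar v\|_*,\,C_*\tau\}$.*

*Proof.* We choose $\eta$ small, then $\delta$ small, then $R$ large, and finally $\theta$ and $1/C_*$ small. Suppose that the conclusion fails. After scaling, $\|v\|_*=1$, $\|\bar v\|_*<1$ and $\tau<1/C_*\le1/2$.

Put $\chi=1-v^2$ and $\bar\chi=1-\bar v^2$. Optimizing over the $t_j$ in the definition of the norm gives

$$\rho*\chi_-\le\delta\,\rho*\chi_+,\qquad\rho*\bar\chi_-\le\delta\,\rho*\bar\chi_+ .\tag{3.8}$$

In particular, $\rho*\chi\ge\frac12\rho*|\chi|$. Since $v$ is periodic or finitely supported, the supremum defining $\|v\|_*$ is attained. So the first inequality in (3.8) is an equality at some point $m_0$. We shall show that at this point it also holds with $\delta/2$.

*Step 1: an inequality for $\chi$.* At every point,

$$2v\,\mathcal Lv+\epsilon(v^2-\bar v^2)\le C_R\tau|\chi|.$$

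Where $|v|>\tau$, the left side is nonpositive, because $v^2-\bar v^2\le2v(v-\bar v)$. Elsewhere it is at most $C_R\tau$ by (3.7), while $\chi\ge3/4$. By (3.1),

$$\mathcal L\chi=S_0+Dv+\epsilon\bar\chi-C_R(\theta+\tau)|\chi|$$

for some bounded $S_0\ge0$. Define

$$S=S_0+\omega*Dv+\epsilon\bar\chi_+,\qquad Z=\epsilon\bar\chi_- .$$

By Lemma 3.1, (3.8) and the assumption on $\epsilon$,

$$S\ge\epsilon\bar\chi_+\ge0,\qquad|Dv|\le CS,\qquad\rho*Z\le\kappa^{-2}\delta\,\rho*S.\tag{3.9}$$

Fix $m$, and let $H,K$ be the kernels of $\ell_m$. We have

$$\ell_m*\chi=S-Z+(Dv-\omega*Dv)+E,$$

where $E$ satisfies (3.5) with $u=\chi$ and $t=C_R(\theta+\tau)$. Hence (3.3) gives, at every point,

$$\chi\ge H*\chi+K_+*S-|K|*Z-Y,\tag{3.10}$$

where $Y=(K_-+C|K-K*\omega|)*S+|K|*|E|\ge0$. By Lemma 3.3(b) and (3.6),

$$(\rho*Y)(m)\le CR\,(\rho*S)(m)+C_R(\theta+\tau)\,(w_{\alpha+1}*|\chi|)(m).\tag{3.11}$$

*Step 2: averaged bounds.* Convolve (3.10) with $\rho$ and evaluate at $m$. Lemma 3.3(a) gives

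$$H*\rho*\chi\ge\tfrac12\Phi*\rho*|\chi|-CR^{-2}w_{\alpha+1}*|\chi|.$$

By Lemma 3.3(b), (3.9) and (3.11), the terms involving $S$ and $Z$ contribute at least $(cR^2-C\delta R^2-CR)\,\rho*S$. The point $m$ was arbitrary, and $S$ does not depend on it. With our choice of parameters, we therefore have everywhere

$$\rho*|\chi|\ge\tfrac12\Phi*\rho*|\chi|+cR^2\rho*S-\varepsilon_0\,w_{\alpha+1}*|\chi|.$$

Put $W=w_\alpha*|\chi|$. This inequality and Lemma 3.2, with $\phi=0$, give

$$W\le C\,\Phi*|\chi|\le C\rho*\chi_+,\qquad R^2\rho*S\le CW.\tag{3.12}$$

The constants here do not depend on $\eta,\delta$ or $R$.

*Step 3: the negative part of $\chi$.* Now take $m=m_0$. By Lemma 3.3(a), (3.8) and (3.12),

$$H*\chi=H*|\chi|-2H*\chi_-\ge(c-CR^{-2}-C\delta)\,W.$$

By Lemma 3.3(c), (3.9) and (3.12),

$$|K|*Z\le K_\eta*Z+C\eta^{-d/2}\delta\,W.$$

Since $\delta$ is small in terms of $\eta$ and $R$ is large, (3.10) yields $\chi_-\le K_\eta*Z+Y$. Convolve with $\rho$ and use (3.9), (3.11) and (3.12):

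$$(\rho*\chi_-)(m_0)\le\big(C\eta\delta+C/R+C_R(\theta+\tau)\big)(\rho*\chi_+)(m_0)\le\frac\delta2(\rho*\chi_+)(m_0).$$

Equality holds in (3.8) at $m_0$, so both convolutions vanish there. As $\rho>0$, we get $\chi\equiv0$. Then $S\equiv0$ by (3.12), and $\bar\chi_+\equiv0$ by (3.9). Thus $\bar v^2\ge1$ everywhere, which contradicts $\|\bar v\|_*<1$. □

### 3.3 A bound on the multiplier

The next result is an inequality of Lewy-Stampacchia type [8] without a sign condition on the stencils.

**Proposition 3.5.** *There are $\theta,\gamma,C>0$, depending only on $d,r,\kappa$, with the following property. Suppose that $u,\nu,f$ are bounded, $|\epsilon_j|\le\theta/\kappa$, and*

$$\nu=\mathcal Lu+\epsilon u+f,\qquad u\ge0,\quad\nu\ge0,\quad u\nu=0.$$

*Then $\nu_i\le Cf^*_i$ for all $i$, where $f^*_i=\sup_je^{-\gamma|i-j|}|f_j|$.*

*Proof.* We choose $R$ large, then $\gamma\le1/R$ small, and then $\theta$ small. Note that $f_j^*\le e^{\gamma|i-j|}f_i^*$, so $w_\alpha*f^*\le Cf^*$. Write $H^m,K^m$ for the kernels of $\ell_m$. By (3.3),

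$$u=H^m*u+K^m*(\nu-f+E),\tag{3.13}$$

where $E$ satisfies (3.5) with $t=C\theta$.

Convolve (3.13) with $\rho$ and evaluate at $m$. The term containing $\nu$ is nonnegative by Lemma 3.3(b). Lemma 3.3(a) and (3.6) then give (3.2) with $\phi=C_Rf^*$. By Lemma 3.2,

$$\Phi*u\ge c\,w_\alpha*u-C_Rf^*.$$

Evaluating (3.13) itself at $m$, we find

$$u_m\ge(K^m*\nu)(m)+(c-CR^{-2}-C_R\theta)(w_\alpha*u)(m)-C_Rf^*_m .$$

The middle term is nonnegative. Since $u\nu=0$, it follows that

$$\nu_i\,(K^i*\nu)(i)\le C_R\,\nu_if^*_i\qquad\text{for all }i.\tag{3.14}$$

Fix $i_0$, and let $m$ maximize $e^{-\gamma|j-i_0|}\nu_j$ over $j$. Then $\nu_j\le e^{\gamma|j-m|}\nu_m$ for all $j$. By Lemma 3.3(d),

$$\big|((K^i-K^m)*\nu)(i)\big|\le C_R\,\theta\,|i-m|\,e^{\gamma|i-m|}\nu_m.$$

Put $\varphi_i=e^{-2\gamma|i-m|}$ and $z=\varphi\nu$. Multiply (3.14) by $\varphi_i^2$ and sum over $i$ to obtain

$$\sum_{i,j}z_iz_jK^m(i-j)\frac{\varphi_i}{\varphi_j}\le C_{R,\gamma}\big(\nu_mf_m^*+\theta\nu_m^2\big).$$

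We have $|\varphi_i/\varphi_j-1|\le e^{2\gamma|i-j|}-1$. By Lemma 3.3(d), Parseval's identity and Young's inequality, the left side is at least

$$(c-C_R\gamma)\sum_iz_i^2\ge\tfrac c2\,\nu_m^2.$$

For small $\theta$, this gives $\nu_m\le C_{R,\gamma}f^*_m$. Finally, $\nu_{i_0}\le e^{-\gamma|m-i_0|}\nu_m\le C_{R,\gamma}f^*_{i_0}$. □

## 4 Convergence Analysis

Throughout this section, $x$ and $x_\lambda$ solve Problems 1.1 and 2.1, and $\mu=-F(x)$.

### 4.1 Convergence rate with the best constant

**Theorem 4.1.** *Assume (P). For all $\lambda,k>0$,*

$$\|x_\lambda-x\|_\infty\le\Gamma\Big(\frac{\|\mu\|_\infty}{\lambda}\Big)^k,\tag{4.1}$$

*and $\liminf_{\lambda\to\infty}\lambda^k\|x_\lambda-x\|_\infty\ge\|\mu\|_\infty^k$. For each $k$, no constant smaller than $\Gamma$ makes (4.1) valid for all $b,g,\lambda$. If every $A(q)$ is a strictly diagonally dominant M-matrix, then $\Gamma=1$.*

*Proof.* Put $v=x_\lambda-x$, $\mu_\lambda=\lambda(x_\lambda-g)_+^{1/k}$ and $\tau=(\|\mu\|_\infty/\lambda)^k$. Then $F(x_\lambda)-F(x)=\mu-\mu_\lambda$. We consider two cases.

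- If $v_i<0$, then $(x_\lambda)_i<g_i$, so $(\mu_\lambda)_i=0\le\mu_i$.
- If $v_i>\tau$, then either $\mu_i=0$, or $x_i=g_i$ and $(\mu_\lambda)_i=\lambda v_i^{1/k}>\mu_i$.

In both cases $v_i(\mu-\mu_\lambda)_i\le0$. Lemmas 2.2 and 2.4 give (4.1).

It follows that $\mu_\lambda=-F(x_\lambda)\to\mu$. If $\mu_i=\|\mu\|_\infty>0$, then $\lambda^kv_i=(\mu_\lambda)_i^k$ for large $\lambda$. This proves the lower bound.

For optimality, take $Q\in\mathcal Q$, a nonempty $J$, and $0\le y\le\mathbf 1_J$ with $y>0$ on $J$. Let $z=A_J(Q)^{-1}y$. Use (2.1) with

$$\bar b=y^{1/k}+\lambda^{-k}A(Q)z,\qquad g=\mathbf 1_{\mathbb I\setminus J}.$$

For large $\lambda$, the vector $\bar b$ is positive on $J$ and zero elsewhere. Substitution shows that $x=0$, $\mu=\bar b$ and $x_\lambda=\lambda^{-k}z$. Hence

$$\frac{\lambda^k\|x_\lambda-x\|_\infty}{\|\mu\|_\infty^k}\longrightarrow\frac{\|z\|_\infty}{\|y\|_\infty}\ge\|z\|_\infty .$$

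The supremum of the right side over $Q,J,y$ is $\Gamma$.

In the M-matrix case, $A_J(q)^{-1}\ge0$ and $A_J(q)\mathbf 1\ge\mathbf 1_J$. So $0\le A_J(q)^{-1}y\le\mathbf 1$ in (2.2), and $\Gamma=1$. □

Theorem 4.1 contains (1.2), and shows that its exponent cannot be raised unless $\mu=0$. It also explains the rate observed in [18, Example 5.1]. The matrices there mix rows of a positive definite matrix with rows of the identity, so they satisfy (P).

### 4.2 Mesh-independent convergence rate

From now on, $\theta=\theta(d,r,\kappa)$ is small enough for Propositions 3.4 and 3.5, and $\|\cdot\|_*$ is the norm of Proposition 3.4. The constant in (3.7) then depends only on $d,r,\kappa$.

We call a problem satisfying (E) *autonomous* if the data and the time step do not depend on $n$, and the initial value is the obstacle. Thus $g^n=g^0$ for all $n$, and

$$F(x)^n=\frac{x^n-x^{n-1}}{\Delta t}+G(x^n),\qquad G(z)_j=\min_{q}\Big(\frac s{h^2}\sum_ya(y)z_{j+y}+pz_j-b^0_j(q)\Big),$$

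where $x^0$ now stands for $g^0$. In particular $F(g)^n=G(g^0)$. Stationary problems are autonomous.

**Lemma 4.2.** *Assume (E).*

*(i) Fix a time level and a control. Let $v,\bar v\in\mathbb R^\Omega$ and $\tau\ge0$ satisfy*

$$v_j\Big(\frac{v_j-\bar v_j}{\Delta t_n}+\frac s{h^2}\sum_ya(y)v_{j+y}+pv_j\Big)\le0\quad\text{whenever }|v_j|>\tau.$$

*Then $\|v\|_*\le\max\{\|\bar v\|_*,C_*\tau\}$.*

*(ii) In the autonomous case, let $z,z'$ be the results of one time step from $\bar z,\bar z'$ with obstacles $g,g'\in\mathbb R^\Omega$. Suppose that both steps are exact, or that both are penalized with the same $\lambda$ and $k$. Then*

$$\|z-z'\|_*\le\max\{\|\bar z-\bar z'\|_*,\ C_*\|g-g'\|_\infty\}.$$

*Proof.* (i) Outside a finite $\Omega$, set $a_j=\ell_j^n$ and $s_j=1$. The hypothesis is vacuous there, since $v_j=0$. If $\Delta t_n<\infty$, drop the nonnegative term $pv_j^2$ and apply Proposition 3.4 with $\epsilon_j=h^2/(s_j\Delta t_n)$. If $\Delta t_n=\infty$, apply it with $\bar v=0$ and the constant $\epsilon=\min\{\theta,\min_{j\in\Omega} h^2p_j/s_j\}>0$.

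(ii) Put $v=z-z'$ and $\tau=\|g-g'\|_\infty$. If $v_j>\tau$, then $z_j-g_j>z'_j-g'_j$. In both problems, this implies that the residual $(z-\bar z)/\Delta t+G(z)$ at $j$ is at most the corresponding residual of $z'$. The reverse holds if $v_j<-\tau$. Lemma 2.2, applied to $G$, gives the hypothesis of (i) with $\bar v=\bar z-\bar z'$. □

We can now prove the main theorem.

**Theorem 4.3.** *There are $\theta,\gamma,C>0$, depending only on $d,r,\kappa$, such that (E) implies (P) and $\Gamma\le C$. Consequently, for all $b,g$ and all $\lambda,k>0$,*

$$\|x_\lambda-x\|_\infty\le C\Big(\frac{\|\mu\|_\infty}{\lambda}\Big)^k.\tag{4.2}$$

*Suppose in addition that the problem is autonomous and $h^2p\le\theta$. If $\Omega$ is a torus, then*

$$\|\mu\|_\infty\le C\|F(g)\|_\infty.\tag{4.3}$$

*If $\Omega$ is a finite subset of $\mathbb Z^d$, then*

$$\mu^n_j\le C\|F(g)\|_\infty+Ch^{-2}e^{-\gamma\operatorname{dist}(j,\,\mathbb Z^d\setminus\Omega)}\|x-g\|_\infty.\tag{4.4}$$

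*Proof.* Suppose that $v\in\mathbb R^N$ satisfies $v_i(A(q)v)_i\le0$ whenever $|v_i|>\tau$. Starting from $v^0=0$, Lemma 4.2(i) gives $\|v^n\|_*\le C_*\tau$ for every $n$, by induction. By (3.7), $\|v\|_\infty\le C\tau$.

With $\tau=0$ this proves (P). With $\tau=1$ it applies to each vector $A_J(q)^{-1}y$ in (2.2), so $\Gamma\le C$. Now (4.2) follows from Theorem 4.1.

Let the problem be autonomous. If $\Delta t<\infty$, one exact step from $g^0+\Delta t\,G(g^0)$ produces $g^0$, while one step from $g^0$ produces $x^1$. Repeated use of Lemma 4.2(ii), with equal obstacles, gives

$$\|x^n-x^{n-1}\|_*\le\|x^1-g^0\|_*\le\Delta t\,\|G(g^0)\|_* .$$

Hence $f^n:=-G(g^0)-(x^n-x^{n-1})/\Delta t$ satisfies $\|f^n\|_\infty\le C\|F(g)\|_\infty$. This bound is immediate if $\Delta t=\infty$.

Fix $n$ and put $u=g^0-x^n\ge0$. Then $\mu^n=G(g^0)-G(x^n)+f^n$. A convex combination of two spatial rows of (1.3) is a row of the same form, and it again satisfies (E1), (E2) and $h^2p\le\theta$. By Lemma 2.2, we can therefore write

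$$\mu^n_j=\frac{s_j}{h^2}(\mathcal Lu)_j+p_ju_j+f^n_j,\qquad j\in\Omega.$$

Apply Proposition 3.5 with $\nu=h^2\mu^n/s$, $\epsilon=h^2p/s$ and $f=h^2f^n/s$. On a torus this gives (4.3).

Outside a finite $\Omega$ we have $u=0$. There we set $a_j=\ell_j^n$, $\nu_j=\epsilon_j=0$ and $f_j=-(\mathcal Lu)_j$, so that $|f_j|\le\|u\|_\infty/\kappa$. Proposition 3.5 then gives (4.4). □

Together with the lower bound in Theorem 4.1, estimate (4.2) gives a complete criterion. For fixed $k$, a family of problems satisfying (E) obeys (1.2) with a common constant if and only if its multipliers are uniformly bounded.

For rough obstacles the multipliers need not be bounded. In that case we combine our estimates with the mollification argument that Jakobsen [7] used for monotone schemes. We write $C^\beta$ for $C^{0,\beta}$ if $0<\beta\le1$, and for $C^{1,\beta-1}$ if $1<\beta\le2$.

**Theorem 4.4.** *Consider an autonomous problem satisfying (E) on the torus with $1/h$ nodes per side. Let $g^0_j=\psi(hj)$, where $\psi\in C^\beta(\mathbb R^d/\mathbb Z^d)$ and $0<\beta\le2$. Suppose that, for some $B$ with $Bh^2\le\theta$,*

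$$p\le B,\qquad|b^0_j(q)|\le B,\qquad\Big|\sum_yy\,a(y)\Big|\le Bh .$$

*Then, for all $\lambda\ge1$,*

$$\|x_\lambda-x\|_\infty\le C\lambda^{-k\beta/(\beta+k(2-\beta))},$$

*where $C$ depends only on $d,r,\kappa,B,k,\beta$ and $\|\psi\|_{C^\beta}$.*

*Proof.* Mollify $\psi$ with an even kernel at scale $\varepsilon\le1$. Then $\|\psi-\psi_\varepsilon\|_\infty\le C\varepsilon^\beta$ and $\|\psi_\varepsilon\|_{C^2}\le C\varepsilon^{\beta-2}$. Let $x'$ and $x'_\lambda$ be the solutions whose obstacle and initial value are the grid values of $\psi_\varepsilon$. Lemma 4.2(ii), induction on $n$ and (3.7) give

$$\|x-x'\|_\infty+\|x_\lambda-x'_\lambda\|_\infty\le C\varepsilon^\beta .$$

By Taylor's formula, $\|G(\psi_\varepsilon)\|_\infty\le C\varepsilon^{\beta-2}$. Hence (4.2) and (4.3) give $\|x'_\lambda-x'\|_\infty\le C(\varepsilon^{\beta-2}/\lambda)^k$. Take $\varepsilon=\lambda^{-k/(\beta+k(2-\beta))}$. □

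The rate is $\lambda^{-k}$ for $C^{1,1}$ obstacles and $\lambda^{-k/(k+1)}$ for Lipschitz obstacles.

## 5 Examples

The first two examples show that (E3) and the smallness in (E2) cannot be dropped from Theorem 4.3. Both use the fourth-order stencil

$$\ell=\tfrac1{12}(1,-16,30,-16,1).$$

The third example concerns the sharpness of Theorem 4.4.

**Example 5.1 (small time steps).** Take a one-dimensional torus whose number of nodes is divisible by $4$. Let $a=\ell$, $p=0$, $\Delta t=h^2$, and let the control be $s\in\{\kappa,1/\kappa\}$. For small $\kappa$, (E1) and (E2) hold. So does (P), since each diagonal block of $A(q)$ is a positive diagonal matrix times a positive definite one.

We construct a vector $z=A_J(q)^{-1}y$ that is $4$-periodic in space. Put the whole first time level in $J$, with $z^1=\mathbf 1$. Then alternate the following two steps.

- Put node $2$ in $J$ with value $0$. Use $s=1/\kappa$ at node $0$, and $s=\kappa$ at nodes $1$ and $3$.
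- Put no node in $J$. Use $s=\kappa$ at node $0$, and $s=1/\kappa$ elsewhere.

As $\kappa\to0$, a node with $s=\kappa$ keeps its previous value, and a node with $s=1/\kappa$ satisfies $(\ell*z)_j=0$. The limiting systems are nonsingular, because every proper principal submatrix of $\ell$ on the torus is positive definite.

In the limit, the first step sets $z_0=\frac8{15}(z_1+z_3)$, and the second spreads this value to all nodes. The limiting two-step map has rank one and sends $\mathbf 1$ to $\frac{16}{15}\mathbf 1$. A simple eigenvalue and its spectral projection depend continuously on the matrix. Thus, for a small fixed $\kappa$,

$$\Gamma\ge c\,(1.05)^{M/2}.$$

By Theorem 4.1, the best constant in (4.2) grows exponentially with the number of time steps.

**Example 5.2 (controlled anisotropy).** Take a two-dimensional torus with $1/h$ divisible by $5$. Let $\ell^{(1)}$ and $\ell^{(2)}$ denote $\ell$ acting in the two coordinate directions. Consider the stationary problem with $s=p=1$ and the two controls

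$$a=17\ell^{(1)}+\ell^{(2)},\qquad a=\ell^{(1)}+17\ell^{(2)}.$$

Both stencils belong to $\mathcal E$ for a suitable $\kappa$.

Let $v_j=0$ if $j_1+2j_2\equiv0\pmod5$, and $v_j=1$ otherwise. The pair $12(\ell^{(1)}*v,\ \ell^{(2)}*v)$ equals $(16,-1)$ where $j_1+2j_2\equiv\pm1$, and $(-1,16)$ where $j_1+2j_2\equiv\pm2$. So wherever $v_j=1$, one of the two controls gives

$$(A(q)v)_j=1-\frac1{12h^2}<0.$$

Hence (P) fails on all these meshes. By Proposition 2.3, even uniqueness fails for some data.

**Example 5.3 (sharpness).** Let $d=1$, $1\le\beta\le2$ and $\psi(z)=|\sin\pi z|^\beta$. Consider the stationary periodic problem with

$$F(x)_j=-h^{-2}(x_{j+1}-2x_j+x_{j-1})+x_j-(2\pi^2+1).$$

Since $\psi''\ge-2\pi^2$ as a distribution, $F(g)\le0$. Therefore $x=g$.

Put $E=\|x_\lambda-x\|_\infty$, and note that $g_0=0$ and $g_{\pm1}\ge2h^\beta$ for $h\le1/2$. If $E\le h^\beta/2$, the penalized equation at $j=0$ gives

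$$\lambda E^{1/k}\ge h^{-2}(4h^\beta-4E)\ge h^{\beta-2}.$$

Thus in all cases

$$E\ge\min\big\{h^\beta/2,\ (h^{\beta-2}/\lambda)^k\big\}.$$

Choosing $\lambda$ so that $h=\lambda^{-k/(\beta+k(2-\beta))}$ shows that the exponent in Theorem 4.4 is sharp for $1\le\beta\le2$. The case $\beta=1$ has the type of kink found at the peak of a butterfly payoff. There the constant in (1.2) must grow at least like $h^{-k}$, even for M-matrices.

## 6 Conclusions

The rate $\lambda^{-k}$ holds under (P), which is exactly the condition for Problem 1.1 to be uniquely solvable for all data, and the best constant is given by (2.2). For the nonmonotone schemes in (E), this constant is bounded independently of the mesh size, the domain and the number of time steps. This includes implicit Euler discretizations of (1.1) with central differences of any order, provided $h$ is small and $\Delta t/h^2$ is large.

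We have not computed the threshold $\theta$. Our mesh-independent estimates do not cover degenerate diffusions, which the monotone theory of [7] allows, or higher-order time stepping. The multiplier bound (4.4) is not uniform up to a Dirichlet boundary.
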